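# Sharp Iteration Bounds for Batched Safe Exploration With Additive Gaussian Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Safe Bayesian optimization tunes a controller by alternating between experiments and updates of a certified safe set. For the first-order additive Gaussian kernel in $d$ dimensions, Wang et al. bound the exploration iterations needed for accuracy $\epsilon$ by a quantity of order $\epsilon^{-d}$, while general kernel results give order $\epsilon^{-2}$, both up to logarithms. This article studies how few iterations suffice as $\epsilon\to0$ when an iteration may contain a batch of noisy evaluations and the safety functions have bounded kernel norm. With the first-order kernel, one safety function, and a total of $\epsilon^{-\alpha}$ evaluations for any $\alpha>2$, a simple rule safely certifies the region reachable with margin $\epsilon$ in $(1+o(1))\,d\log\log(1/\epsilon)/\log(\alpha/2)$ iterations. For Gaussian noise, fixed $d$, and vanishing failure probability, no algorithm has a smaller leading constant. With several safety functions, $O(d\log\log(1/\epsilon))$ iterations suffice when $\alpha>4$. This exponent cannot be lowered if the dimension and the number of safety functions may grow like $\log(1/\epsilon)$. For kernels of order $q\ge2$ in fixed dimension, the optimal count is instead $(\log(1/\epsilon))^{q+o(1)}$ for every $\alpha>2$.**

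***Index Terms*—Additive Gaussian processes (GPs), batched experiments, lower bounds, safe Bayesian optimization (BO), safe exploration.**

## I. Introduction

Automatic controller tuning must learn which gains are safe without trying unsafe ones. Safe BO does this by growing a certified set from one safe controller [1], [2], [3]. Each iteration waits for measurements, refits a GP, and recomputes the set. Experiments within a certified set can be queued or run in parallel, but successive enlargements of the set cannot.

Wang et al. [4] combined safe BO with additive Gaussian kernels in SafeCtrlBO. Their Theorem 1 states that exploration is complete after $C(\beta\sqrt d/\epsilon)^d$ iterations of one evaluation each, where $\beta$ is the confidence multiplier. Its proof treats the first-order kernel without noise. It also needs the evaluations to form a fine cover, which the companion preprint [5] lists as a hypothesis.

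For general kernels, Prajapat et al. [6] proved that $O(\beta^2\gamma/\epsilon^2)$ evaluations suffice, where $\gamma$ is the maximum information gain. The determinant argument for rarely updated bandit algorithms [7], [8] can be combined with their analysis, as recorded in Lemma 1. For the first-order kernel and a budget of $\epsilon^{-\alpha}$ evaluations, $\alpha>2$, it gives $O(d\log(1/\epsilon))$ batches.

Without safety constraints, a doubly logarithmic number of batches gives near-optimal regret [9], and the leading constant is known [10]. Those methods evaluate anywhere in the domain from the start. Losalka and Scarlett [11] pointed out that a safe set updated so rarely may fail to reach the safety boundary.

This article shows when such rare updates are enough. Write $L=\log(1/\epsilon)$ and express the total number of evaluations as $N=\epsilon^{-2}e^{2\lambda}$, where $\log L\ll\lambda=O(L)$. The contributions are as follows, with all lower bounds proved for Gaussian noise.

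1) For the first-order kernel and one safety function, $(1+o(1))\,d\,\Phi$ iterations suffice, where
$$\Phi=\frac{\log L}{\log(1+\lambda/L)}+\frac{8L^2}{\lambda^2\log L}.\tag{1}$$
For fixed $d$ and failure probability $\delta$, every algorithm needs $(1-2\delta-o(1))\,d\,\Phi$ iterations. In particular, $\epsilon^{-2-o(1)}$ evaluations allow $d(\log L)^{1+o(1)}$ iterations.

2) For the first-order kernel, up to $L^{O(1)}$ safety functions, and $N=\epsilon^{-\alpha}$ with $\alpha>4$, $O(d\log L)$ iterations suffice. For $2<\alpha<4$, there are problems with $d=\lceil L\rceil$ and at most $2d$ safety functions that need $dL^{1-o(1)}$.

3) For kernels of order $q\ge2$ and fixed $d$, the optimal count is $L^{q+1+o(1)}/\lambda$, already with one safety function.

The gain over [6] is in iterations, and no reduction of its evaluation count is claimed. The upper bounds use Chebyshev extrapolation with a degree matched to the noise, an idea from numerical analytic continuation [12], [13].

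Section II states the problem. Section III gives the algorithm and its convergence analysis. Section IV proves the lower bounds, and Section V concludes.

## II. Problem Statement

### A. Additive Gaussian Kernels

The parameter domain is $\mathcal A=[0,1]^d$. Let $z_j(x,x')=\exp(-(x_j-x'_j)^2/(2\rho_j^2))$, with lengthscales $\rho_j\in[\rho,1/\rho]$. Following [4] and [14], a kernel of order $q\le d$ is
$$k=\sum_{n=1}^q w_n\sum_{j_1<\dots<j_n}z_{j_1}\cdots z_{j_n},\qquad w_n\ge0,\quad w_q=1.$$
Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|$.

If $q=1$, each $f\in\mathcal H$ is a sum $\sum_jf_j(x_j)$ with $\sum_j\|f_j\|_{z_j}^2=\|f\|^2$. Differentiating the reproducing identity gives
$$|f_j^{(n)}|\le\sqrt{(2n-1)!!}\;\rho^{-n}\|f\|\le\sqrt{2^nn!}\;\rho^{-n}\|f\|.\tag{2}$$

### B. Safe Exploration in Batches

There are at most $m$ unknown safety functions $g_i\in\mathcal H$, with $\|g_i\|\le B$ and known thresholds $h_i$. A point is *safe* if $g_i\ge h_i$ there for all $i$. A safe seed $a_0$ is given. An evaluation returns every $g_i(x)$ with conditionally $R$-sub-Gaussian noise.

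*Definition 1:* The $\epsilon$-reachable safe region $\mathcal R_\epsilon$ consists of the points joined to $a_0$ by a path on which $g_i\ge h_i+\epsilon$ for all $i$.

This is the target of [6] without dynamics. In [4], the region is defined through the algorithm's own confidence width, which must be at most $\epsilon$ on the boundary. The set returned below passes that test as well.

In one *iteration*, an algorithm chooses a finite batch of points, possibly with repetitions, and then receives their measurements. Batch sizes may be adaptive, and the algorithm may randomize. A run *succeeds* if all evaluated points are safe and it returns a safe set containing $\mathcal R_\epsilon$.

Let $t_{\rm opt}$ be the least $t$ such that some algorithm with at most $t$ iterations and $N$ evaluations succeeds with probability at least $1-\delta$ on every instance.

Asymptotic statements refer to $\epsilon\to0$ with $B,R,\rho,q,w_n$ fixed, $\delta\le1/4$, and
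$$d,\ m,\ \log(1/\delta)\le L^{O(1)},\qquad \lambda/\log L\to\infty,\qquad\lambda=O(L).\tag{3}$$
A budget $N=\epsilon^{-\alpha}$, rounded up, corresponds to $\lambda\sim(\alpha/2-1)L$.

## III. Batched Safe BO via Additive GPs

### A. Safe BO

Let $\mu_t^{(i)}$ and $\sigma_t$ be the GP posterior mean and standard deviation after iteration $t$, computed with unit noise parameter. Then
$$\sigma_t(x)=\sup_{f\in\mathcal F_t}|f(x)|,\qquad \mathcal F_t=\Big\{f:\|f\|^2+\sum_y f(y)^2\le1\Big\},\tag{4}$$
where $y$ runs over all evaluations so far.

Let $\gamma$ be the maximum of $\frac12\log\det(\mathbf I+\mathbf K)$ over kernel matrices of $N$ points. A Gaussian kernel in $n$ variables has information gain $O((\log N)^{n+1})$ [15, Th. 5]. Information gain is subadditive over sums of kernels, so
$$\gamma=O\big(d^q(\log N)^{q+1}\big).\tag{5}$$

Put $\beta=B+R\sqrt{2\gamma+2\log(m/\delta)}$. By [16, Th. 3.11 and Remark 3.13] and a union bound, for any adaptive choice of at most $N$ points, with probability at least $1-\delta$,
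$$|g_i(x)-\mu_t^{(i)}(x)|\le\beta\sigma_t(x)\quad\text{for all }i,t,x.\tag{6}$$
The lower confidence bounds are $l_t^{(i)}=\mu_t^{(i)}-\beta\sigma_t$.

### B. Acquisition Function

The posterior variance does not depend on measured values, so a whole batch can be chosen by variance maximization [9], [17]. Algorithm 1 drives $\sigma$ on the current safe set down to a level $\eta$, below the level $\bar\sigma$ needed to stop:
$$\eta=2\sqrt{\gamma/N},\qquad\bar\sigma=\epsilon/(8\beta).$$

**Algorithm 1: Batched safe exploration.**

Set $\mathcal S_0=\{a_0\}$. For $t=1,2,\dots$:

1. While $\max_{\mathcal S_{t-1}}\sigma>\eta$, add a maximizer to the batch and update $\sigma$.
2. Evaluate the batch and update the posterior means.
3. Set $\mathcal S_t=\mathcal S_{t-1}\cup\{x: l_t^{(i)}(x)\ge h_i\ \forall i\}$.
4. Let $\mathcal C_t$ be the path component of $a_0$ in $\{x:l_t^{(i)}(x)\ge h_i+\epsilon/2\ \forall i\}$. It is empty if $a_0$ is not in this set.
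5. If $\sigma_t\le\bar\sigma$ on $\mathcal C_t$, set $t^*=t$ and return $\mathcal C_t$.

### C. Convergence Analysis

*Theorem 1:* Let $\epsilon\le B$ and $N\ge1024\beta^2\gamma/\epsilon^2$. Algorithm 1 makes fewer than $N$ evaluations. With probability at least $1-\delta$, all of them are safe,
$$\mathcal R_\epsilon\subseteq\mathcal C_{t^*}\subseteq\mathcal R_{\epsilon/2},\qquad 2\beta\sigma_{t^*}\le\epsilon/4\ \text{ on }\mathcal C_{t^*},$$
and the following bounds hold.

a) For every $q$, $t^*\le1+\gamma/\log(\bar\sigma/\eta)$.

b) Let $q=1$ and $\xi=\bar\sigma/(6d)$. Put $\tau=2\eta$ if $m=1$, and $\tau=2\eta\lceil4B/(\rho\epsilon)\rceil$ otherwise. Suppose $\tau<\xi$. For any $W\ge e$, define
$$H=\log(1/\tau)+W^2/\rho^2,\qquad\kappa=\log(\xi/\tau)/H\in(0,1).$$
Then
$$t^*\le1+d\left(\frac{\log H}{-\log(1-\kappa)}+\frac4{\kappa^2\log W}\right).\tag{7}$$

*Corollary 1:* Under (3), Algorithm 1 succeeds with probability at least $1-\delta$ within the following numbers of iterations.

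| Kernel | Safety functions | Budget | Iterations |
|---|---|---|---|
| $q=1$ | one | $\epsilon^{-2}e^{2\lambda}$ | $(1+o(1))\,d\,\Phi$ |
| $q=1$ | one | $\epsilon^{-\alpha}$, $\alpha>2$ | $(1+o(1))\,d\log L/\log(\alpha/2)$ |
| $q=1$ | $m$ | $\epsilon^{-\alpha}$, $\alpha>4$ | $(1+o(1))\,d\log L/\log(\alpha/2-1)$ |
| any $q$ | $m$ | $\epsilon^{-2}e^{2\lambda}$ | $O(d^qL^{q+1}/\lambda)$ |

Two lemmas precede the proofs. The first adapts the arguments of [6] and [7].

*Lemma 1:* The assertions of Theorem 1 other than b) hold, the probabilistic ones on the event (6).

*Proof:* The condition on $N$ gives $\eta\le\bar\sigma/2<1$. Adding a point $y$ multiplies $\det(\mathbf I+\mathbf K)$ by $1+\sigma^2(y)$. Selecting $N$ points would therefore give
$$2\gamma>N\log(1+\eta^2)\ge N\eta^2/2=2\gamma,$$
which is impossible. Safety and $\mathcal C_t\subseteq\mathcal R_{\epsilon/2}$ follow from (6), and the width bound is the stopping test.

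Let $\psi=\min_i(l_{t^*}^{(i)}-h_i)$, and take a path as in Definition 1. At each of its points where $\sigma_{t^*}\le\bar\sigma$, including $a_0$, we have $\psi\ge3\epsilon/4$. If $\psi$ fell to $\epsilon/2$ along the path, the first such point would lie in $\mathcal C_{t^*}$, where $\sigma_{t^*}\le\bar\sigma$. This contradiction gives $\mathcal R_\epsilon\subseteq\mathcal C_{t^*}$.

By the variance update formula and the Cauchy–Schwarz inequality, adding $y$ divides any $\sigma^2(x)$ by at most $1+\sigma^2(y)$. If $t<t^*$, some $x\in\mathcal S_t$ has $\sigma_t(x)>\bar\sigma$ and $\sigma_{t+1}(x)\le\eta$. Batch $t+1$ thus multiplies the determinant by at least $(\bar\sigma/\eta)^2$, which proves a). □

Let $T_n$ be the Chebyshev polynomial of degree $n$, so that $T_n(\cosh y)=\cosh ny$. For $y\ge0$, the equation $2e^s-1=\cosh y$ has the solution $s=2\log\cosh(y/2)$, and
$$\frac{y^2}{y+4}\le2\log\cosh(y/2)\le\min\{y,\ y^2/4\}.\tag{8}$$
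The upper bound is standard. After differentiation, the lower bound reduces to $(y+4)^2\le8(e^y+1)$.

*Lemma 2:* In the setting of Theorem 1b), let $\|f\|\le1$ and let $F$ be a component $f_j$ minus a constant. Suppose $|F|\le\tau$ on an interval $I\subseteq[0,1]$ of length $r=We^{-v}$. Put
$$s=s(v)=\frac{\kappa^2v^2}{\kappa v+4}.$$
Then $|F(x)|\le3\xi$ for all $x\in[0,1]$ within distance $r(e^s-1)$ of $I$.

*Proof:* By symmetry, take $x$ to the right of $I$. Let $n=\lceil H/v\rceil$, and let $P$ be the Taylor polynomial of $F$ of degree $n-1$ at the left endpoint of $I$. By (2) and $z^n/\sqrt{n!}\le e^{z^2/2}$, the remainder at distance $y$ is at most
$$\frac{(\sqrt2\,y/\rho)^n}{\sqrt{n!}}\le e^{W^2/\rho^2}(y/W)^n.$$
On $I$, this is at most $e^{W^2/\rho^2-H}=\tau$. Since $s\le\kappa v$, at $x$ it is at most $e^{W^2/\rho^2-(1-\kappa)H}=\xi$.

Thus $|P|\le2\tau$ on $I$. The extremal property of Chebyshev polynomials and (8) give
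$$|P(x)|\le2\tau T_{n-1}(2e^s-1)\le2\tau e^{(n-1)\kappa v}\le2\tau e^{\kappa H}=2\xi.$$
Adding the remainder proves the claim. □

*Proof of Theorem 1:* Only b) remains. Assume (6). At each iteration $t$ we maintain closed intervals $I_j\ni a_{0,j}$ such that
$$|f_j(x_j)-f_j(a_{0,j})|\le\tau\qquad(x_j\in I_j,\ f\in\mathcal F_t).\tag{9}$$
Write $|I_j|=We^{-v_j}$. By (2), intervals of length $\rho\tau$ satisfy (9) at $t=1$. The intervals will only grow, so $\log W\le v_j\le H$ throughout.

*Step 1: A well-predicted box.* Let $J_j$ be the closed neighborhood of $I_j$ in $[0,1]$ of radius $|I_j|(e^{s(v_j)}-1)$, and let $J=\prod_jJ_j$. Lemma 2 and (4) give $\sigma_t\le\eta+3d\xi\le\bar\sigma$ on $J$. Hence
$$\{x\in J:g_i(x)\ge h_i+\epsilon/4\ \forall i\}\subseteq\mathcal S_t.\tag{10}$$

Suppose $t<t^*$. Then $\mathcal C_t\not\subseteq J$, so some path from $a_0$ in $\mathcal C_t$ leaves $J$. Stop it at the infimum of its exit times. The stopped path lies in $J$ and has margin $\epsilon/2$. For some $j$, its endpoint $y$ has $y_j$ at distance exactly $|I_j|(e^{s(v_j)}-1)$ from $I_j$.

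Let $Y$ be the interval between $a_{0,j}$ and $y_j$. Every $c\in Y$ is the $j$th coordinate of a point $x^c$ on the stopped path.

*Step 2: The next batch resolves $f_j$ on $Y$.* Every $f\in\mathcal F_{t+1}$ satisfies $|f|\le\eta$ on $\mathcal S_t$.

If $m=1$, let $\bar x$ maximize $g_1$ on $J$. It maximizes each additive component separately. Replacing $\bar x_j$ by $c\in Y$ therefore gives a point with value at least $g_1(x^c)$, which lies in $\mathcal S_t$ by (10). Comparing two such points gives $|f_j(c)-f_j(a_{0,j})|\le2\eta=\tau$.

For general $m$, take $c,c'\in Y$ with $|c-c'|\le\rho\epsilon/(4B)$. By (2), changing the $j$th coordinate of $x^c$ to $c'$ loses at most $\epsilon/4$ of margin. Both points lie in $\mathcal S_t$ by (10), so $|f_j(c)-f_j(c')|\le2\eta$. Summing over a subdivision of $Y$ again gives $|f_j(c)-f_j(a_{0,j})|\le\tau$.

Since $\mathcal F_{t+1}\subseteq\mathcal F_t$, (9) holds at $t+1$ with $I_j$ replaced by $I_j\cup Y$. This changes $v=v_j$ to $v'=v-s(v)$.

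*Step 3: Counting.* Consider the increasing function
$$\Psi(v)=\frac{\log v}{-\log(1-\kappa)}-\frac4{\kappa^2v}.$$
Put $\theta=\kappa v/(\kappa v+4)$ and $\chi=(1-\theta)/(1-\kappa\theta)\in[0,1]$. Direct calculation and Bernoulli's inequality give
$$\frac4{\kappa^2}\Big(\frac1{v'}-\frac1v\Big)=\chi,\qquad\frac{v'}v=\frac{1-\kappa}{1-\kappa\chi}\le(1-\kappa)^{1-\chi}.$$
Therefore $\Psi(v)-\Psi(v')\ge1$. Every iteration before $t^*$ lowers $\sum_j\Psi(v_j)$ by at least one, so $t^*-1\le d(\Psi(H)-\Psi(\log W))$. This implies (7). □

*Proof of Corollary 1:* By (3) and (5),
$$\log(1/\eta)=L+\lambda+O(\log L),\qquad \log(1/\bar\sigma)=L+O(\log L).$$
The last row follows from a). For the others, take $W^2=L/\log L$ in (7).

If $m=1$, then $H\sim L+\lambda$, and $\kappa\sim\lambda/(L+\lambda)$ stays away from one. The first term in the parentheses of (7) is asymptotic to the first term of (1). The second is asymptotic to
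$$\frac{8(L+\lambda)^2}{\lambda^2\log L}=\frac{8L^2}{\lambda^2\log L}+O\Big(\frac L{\lambda\log L}\Big).$$
The error term is $o(\Phi)$, because $\Phi\ge L\log L/\lambda$. This proves the first two rows.

For the third row, $H\sim(\alpha/2-1)L$ and $1-\kappa\to1/(\alpha/2-1)$. □

### D. Computational Complexity Analysis

The posterior means and the safe set are recomputed only $t^*$ times. Each evaluation still requires one variance maximization and one rank-one variance update. These maximizations and the stopping test are nonconvex problems, and no polynomial running time is claimed.

The smallest budget allowed by Theorem 1 has the order obtained in [6], and it gives $t^*=O(\gamma)$. For $q=m=1$, the choice $\lambda=L/\log\log L$ gives $\epsilon^{-2-o(1)}$ evaluations and $O(d\log L\log\log L)$ iterations.

## IV. Lower Bounds

*Theorem 2:* Assume (3), and let the noise be independent Gaussian with variance $R^2>0$.

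a) If $q=1$ and $d$ is fixed, then $t_{\rm opt}\ge(1-2\delta-o(1))\,d\,\Phi$, already for $m=1$.

b) If $2\le q\le d$ and $d$ is fixed, then $t_{\rm opt}\ge L^{q+1-o(1)}/\lambda$, already for $m=1$.

c) If $q=1$, $d=\lceil L\rceil$, $m=2d$, and $N=\epsilon^{-\alpha}$ with $2<\alpha<4$, then $t_{\rm opt}\ge dL^{1-o(1)}$.

Part a) matches the first two rows of Corollary 1, including the constant when $\delta\to0$. Parts b) and c) match its last row up to a factor $L^{o(1)}$. Throughout this section, all thresholds are zero and $L$ is sufficiently large.

### A. Reduction to Polynomials

Let $P$ be a polynomial of degree $n\le L$ in at most $q$ of the coordinates. Its *cost* is
$$(C_0\sqrt L)^{n+q}\|P\|_\infty,$$
where the norm is the maximum on $\mathcal A$. Call a function *cheap* if it is a sum of such polynomials with total cost $o(1)$. For a family of functions, the $o(1)$ must be uniform.

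*Lemma 3:* For a suitable $C_0=C_0(q,\rho)$, every cheap $P$ has an approximation $\hat P\in\mathcal H$ with $\|\hat P\|=o(1)$ and $\|\hat P-P\|_\infty=o(N^{-1/2})$.

*Proof:* With $y=x_j/\rho_j$, the functions $y^ie^{-y^2/2}/\sqrt{i!}$ form an orthonormal basis of the RKHS of $z_j$ [18]. For $i\le L$, replace $y^i$ by
$$y^ie^{-y^2/2}\sum_{\nu\le L}\frac{(y^2/2)^\nu}{\nu!}.$$
The relative error is at most $e^{-L\log L+O(L)}$, which is $o(N^{-1/2})$. The squared norm is
$$\sum_{\nu\le L}\frac{(2\nu+i)!}{4^\nu\nu!^2}\le(L+1)(3L)^i.$$
Multiply $q$ such factors, using exponent zero where needed. This approximates any monomial of degree at most $n$ by a function of norm at most $\rho^{-n}(3L)^{(n+q)/2}$.

Now expand a polynomial $P$ of degree $n$ in products of the $T_i(2x_j-1)$. There are at most $(n+1)^q$ terms, each with coefficient at most $2^q\|P\|_\infty$ in absolute value. The absolute coefficients of $T_i(2x-1)$ sum to $T_i(3)\le6^i$. The absolute monomial coefficients of $P$ therefore sum to at most
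$$2^q(n+1)^q6^n\|P\|_\infty.\tag{11}$$
Summing the approximations proves the lemma. □

The next lemma uses a change of measure, as in unconstrained lower bounds [19].

*Lemma 4:* Let $g_1,\dots,g_m,p_1,\dots,p_M$ be cheap. Let $S\supseteq\{x:\min_ig_i(x)\ge-\epsilon\}$ and $a_0\in U_0\subseteq\dots\subseteq U_M\subseteq S$. Suppose that:

1) some path from $a_0$ to a point outside $U_M$ has $\min_ig_i\ge2\epsilon$;
2) $|p_n|=o(N^{-1/2})$ on $U_{n-1}$, uniformly in $n$;
3) $g_1-p_n\le-\epsilon$ on $S\setminus U_n$.

Then $t_{\rm opt}\ge(1-2\delta-o(1))M$.

*Proof:* The base instance has safety functions $\hat g_i$. Alternative $n$ replaces $\hat g_1$ by $\hat g_1-\hat p_n$. By Lemma 3, all these instances have norms at most $B$ and a safe seed. In the base instance, all safe points lie in $S$, and $\mathcal R_\epsilon\not\subseteq U_M$. In alternative $n$, every point of $S\setminus U_n$ is unsafe.

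Fix an algorithm with failure probability at most $\delta$. Call each batch, and also the returned set, an *action*. Let $E_n$ be the event that some action is not contained in $U_{n-1}$ and that the first such action meets $S\setminus U_n$. Under alternative $n$, this event implies failure.

Stop the algorithm just before it executes that first action. The stopped record determines $E_n$ and contains at most $N$ measurements, all in $U_{n-1}$. By 2), its laws under the base instance and alternative $n$ have Kullback–Leibler divergence $o(1)$. By Pinsker's inequality, $E_n$ has probability at most $\delta+o(1)$ in the base instance.

Consider a successful run on the base instance in which $E_n$ does not occur. The first action not contained in $U_{n-1}$ exists and lies in $U_n$, so it is a batch. Different values of $n$ give different batches, because the sets are nested. The expected number of batches is therefore at least $(1-2\delta-o(1))M$. □

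### B. First-Order Kernels

In the hard instance, raising one coordinate earns the safety margin needed to move the next.

*Proof of Theorem 2a):* Let $u=\lceil\max\{\sqrt{\lambda\log L},\ \lambda/\log^2L\}\rceil$. Then $u/\log L\to\infty$, $u=o(\lambda)$, and $u\log L=o(L)$. Put $a_0=0$, $A_j=\epsilon e^{(j-1)u}$, and
$$g(x)=3\epsilon+\sum_{j=1}^d\big(2A_{j+1}x_j^{du}-A_jx_j\big).$$
This function has cost $\epsilon e^{o(L)}$, and $g\le5d\epsilon e^{du}$.

Raise the coordinates from 0 to 1 in order. A completed coordinate $j$ contributes at least $A_{j+1}$, and a moving coordinate $j$ contributes at least $-A_j$. Thus $g\ge2\epsilon$ on this path to $(1,\dots,1)$.

*The nested sets.* Let $S=\{g\ge-\epsilon\}$ and
$$U(j,r)=\{x\in S:x_i\le r\text{ for all }i\ge j\}.$$
On $U(j,1/e)$, every term $2A_{i+1}x_i^{du}$ is at most $2A_j$. Hence $\sum_iA_ix_i\le6dA_j$ there, and
$$U(j,1/e)\subseteq U(j+1,r_0),\qquad r_0=6de^{-u}.\tag{12}$$
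For this proof, set $H=L+\lambda$, $W=4C_0\sqrt L$, $v_0=\log(W/r_0)$, and
$$\kappa=\frac{\lambda+du+2\log L}{H-v_0}\sim\frac\lambda{L+\lambda}.$$
Define
$$v_{\nu+1}=v_\nu-\min\{\kappa v_\nu,\ \kappa^2v_\nu^2/4\},\qquad r_\nu=We^{-v_\nu}.$$
Let $K$ be the last index with $v_K\ge1+\log W$, so that $r_K\le1/e$. Take $U_0=U(1,r_0)$, followed by the sets $U(j,r_\nu)$ for $1\le j\le d$ and $1\le\nu\le K$ in lexicographic order. They are nested by (12), and none contains $(1,\dots,1)$.

*The perturbations.* To $U(j,r_{\nu+1})$ assign
$$p(x)=\zeta\sum_{i\ge j}T_n(2x_i/r_\nu-1),\qquad\zeta=e^{-H}/L,\quad n=\lfloor H/v_\nu\rfloor\le L.$$
Each summand has cost at most $\zeta(C_0\sqrt L)^{n+1}(4/r_\nu)^n\le C_0/\sqrt L$, so $p$ is cheap. The preceding set in the list lies in $U(j,r_\nu)$, where $|p|\le d\zeta=o(N^{-1/2})$.

If $x_i>r_{\nu+1}$ for some $i\ge j$, then $2x_i/r_\nu-1\ge\cosh(\kappa v_\nu)$ by (8). Since $nv_\nu\ge H-v_0$,
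$$p(x)\ge\zeta\big(\tfrac12e^{\kappa(H-v_0)}-d\big)=\tfrac12L\epsilon e^{du}-d\zeta\ge g(x)+\epsilon.$$
Lemma 4 therefore applies with $M=dK$.

*Counting.* Each step lowers $\log v$ by at most $-\log(1-\kappa)$ and raises $1/v$ by at most $\kappa^2/(4(1-\kappa))$. Use the first bound above $\bar v=\min\{u,\log^2L\}\le v_0$ and the second below it. This gives
$$K+2\ge\frac{\log(v_0/\bar v)}{-\log(1-\kappa)}+\frac{4(1-\kappa)}{\kappa^2}\Big(\frac1{1+\log W}-\frac1{\bar v}\Big).$$
Since $\bar v/\log L\to\infty$, the second term is at least $(1-o(1))8L^2/(\lambda^2\log L)$.

If $\lambda\ge L/\log^3L$, then $\log(v_0/\bar v)\sim\log L$, and the first term is asymptotic to the first term of (1). For smaller $\lambda$, the first term of (1) is negligible against its second term. In both cases $K\ge(1-o(1))\Phi$. □

### B. Higher-Order Kernels

With interactions, the safe region can be a thin chain with structure at many scales. Polynomials of degree $o(L)$ then separate almost $L^q$ successive parts of it.

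*Lemma 5:* Fix $q\ge2$ and $\theta>0$, and let $w\to\infty$. There are a path-connected set $\Gamma\subseteq[0,1]^q$, points $a,a'\in\Gamma$, an integer $M\in[w^{q-\theta},w^q]$, a positive $s_0=o(w)$, and polynomials $P_i,Q_i:[0,1]^q\to[0,1]$, $1\le i\le M$, of degree $o(w/\log w)$, such that:

1) $P_1(a)=Q_M(a')=0$, and $P_{i+1}Q_i\le e^{-w}$ on $\Gamma$ for $i<M$;
2) $\max\{P_i,Q_i\}>e^{-s_0}$ on $[0,1]^q$.

*Proof:* Fix an integer $K\ge1$ with $qK/(K+q+2)>q-\theta$. Let $b$ be the largest odd integer with $b^{K+q+2}\le w$. For $0\le j\le K$, put $u_j=b(b\log b)^j$ and $r_j=e^{-u_j}$.

*Step 1: A base chain.* Let $\omega=2/(20qb+1)$. In the lattice $2\omega\mathbb Z^q$, choose a self-avoiding path with $O(b^q)$ edges from $-(1-\omega/2)e_1$ to $(1-\omega/2)e_1$ as follows. Outside the box $[0,2\omega(b+2)]^q$, it follows the first axis. Inside, it sweeps the rows of the grid $\{2\omega,4\omega,\dots,2b\omega\}^q$ in serpentine order, passing straight through each grid point in direction $\pm e_1$. Since $b$ is odd, the sweep ends on the far side.

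Place a closed ball of diameter $\omega$ at each vertex and edge midpoint. These balls lie in the unit ball. Consecutive ones are tangent, and all other pairs are at least $\omega/3$ apart. All but the first and last are at least $\omega$ from the planes $x_1=\pm1$. Call the $b^q$ balls at grid points *marked*.

*Step 2: Recursion.* The *cell* of level 0 is a ball of radius $r_0$ inside the cube. Put a scaled copy of the base chain in each cell of level $j<K$. Replace each marked ball by three tangent balls that fill its $e_1$-diameter, the middle one being concentric with it and of radius $r_{j+1}$. The middle ball is a cell of level $j+1$, and its own chain is oriented to run between its two contact points.

The two outer balls and the unmarked balls are the *links* of level $j$. Among the links and child cells of one cell of level $j$, nonconsecutive members are at least $2r_{j+1}$ apart.

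The $M=b^{qK}$ cells of level $K$ are the *leaves*. Let $\Gamma$ be the union of the boundary spheres of all links and leaves. These spheres form an ordered chain in which consecutive members touch, so $\Gamma$ is path-connected. Take $a$ on the first sphere and $a'$ on the last.

*Step 3: Polynomials.* For a link $O$ with center $c$ and radius $r$, let $s_O(x)=(|x-c|^2-r^2)^2/q^2$. It vanishes on $\partial O$, and on the cube
$$\operatorname{dist}(x,O)^4/q^2\le s_O(x)\le1.$$
The centers of the children of a level-$j$ cell form a grid $G=G_1\times\dots\times G_q$. For $Z\subseteq G$, define
$$F_Z(x)=b^{-q}\sum_{c\in G}\Big(\frac{|x-c|^2}q\Big)^{\mathbf 1\{c\in Z\}}\prod_{n=1}^q\ \prod_{y\in G_n\setminus\{c_n\}}(x_n-y)^2.$$
Its degree is at most $2qb$. On the cube, $0\le F_Z\le1$. Also $F_Z(x)\le|x-z|^2$ for every $z\in Z$, because each term has a factor no larger than this. The term of the grid point nearest to $x$ shows that
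$$F_Z(x)\ge\frac{r_j^{4qb}}{qb^q}\ge r_j^{5qb}\qquad\text{if }\operatorname{dist}(x,Z)\ge r_j^2.\tag{13}$$

Let $D_0\supset\dots\supset D_K$ be the cells containing leaf $i$. Within $D_j$, let $Y_j^-$ be the level-$j$ links before $D_{j+1}$, and let $Z_j^-$ be the centers of the children before $D_{j+1}$. Define $Y_j^+$ and $Z_j^+$ with "after" in place of "before". With $n_j=\lceil w/u_{j+1}\rceil\le2w/u_{j+1}$, set
$$P_i=\prod_{j<K}\Big(F_{Z_j^-}^{\,n_j}\prod_{O\in Y_j^-}s_O\Big),\qquad Q_i=\prod_{j<K}\Big(F_{Z_j^+}^{\,n_j}\prod_{O\in Y_j^+}s_O\Big).$$
Their degrees are $O(w/b+b^q)=o(w/\log w)$.

Any sphere before leaf $i$ either bounds a link in some $Y_j^-$ or lies within $r_{j+1}$ of some $Z_j^-$. Hence $P_i\le e^{-w}$ on it. Likewise, $Q_i\le e^{-w}$ on every sphere after leaf $i$. Each sphere is before leaf $i+1$ or after leaf $i$, and the two end spheres bound links of level 0. This proves 1).

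*Step 4: Separation.* Say that $x$ is *near the past* if, for some $j$, it is within $r_K^2$ of a link in $Y_j^-$ or within $r_j^2$ of a point of $Z_j^-$. Define *near the future* using $Y_j^+$ and $Z_j^+$. We show that no point is near both.

A point within $r_j^2$ of a point of $Z_j^-$ lies at depth at least $\omega r_j/4$ in the corresponding marked ball. No future link, and no marked ball of a future center, meets the interior of that ball. Such a point is therefore not near the future. The same holds with past and future exchanged.

It remains to separate links $O\in Y_j^-$ and $O'\in Y_{j'}^+$. By symmetry, let $j\le j'$. If $j=j'$, or if $O$ does not touch $D_{j+1}$, their distance is at least $2r_{j+1}$. Otherwise, $O$ lies behind the tangent plane at its contact with $D_{j+1}$, while $O'$ lies at least $\omega r_{j+1}$ beyond that plane. In all cases the distance exceeds $2r_K^2$.

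If $x$ is not near the past, (13) and the bound on $s_O$ give
$$-\log P_i(x)\le\sum_{j<K}5qb\,u_j\frac{2w}{u_{j+1}}+O(b^qu_K)=\frac{10qKw}{\log b}+O(b^qu_K)=o(w).$$
The same bound holds for $Q_i$ if $x$ is not near the future. This proves 2). □

*Proof of Theorem 2b):* Apply Lemma 5 with $w=L/2$ in the first $q$ coordinates, and let all functions ignore the other coordinates. Take the seed at $a$ and put
$$g=\epsilon\Big(4-\frac{e^w}M\sum_{i<M}P_{i+1}Q_i\Big),\qquad S=\{g\ge-2\epsilon\}.\tag{14}$$
Then $g\ge3\epsilon$ on $\Gamma$, $g\le4\epsilon$ everywhere, and $\|g\|_\infty\le4\sqrt\epsilon$. Its degree is $o(L/\log L)$, so $g$ is cheap.

Let $U(i,s)=\{x\in S:P_i(x)\le e^{-s}\}$. On $S$ we have $P_{i+1}Q_i\le6Me^{-w}$, and on $U(i,s_0)$ we have $Q_i>e^{-s_0}$. Consequently,
$$U(i,s_0)\subseteq U(i+1,w/2),\qquad a\in U(1,w/2),\qquad a'\notin U(M,s_0).$$

Put
$$\nu=\lceil8\lambda/w\rceil=O(1),\qquad\Delta=2\lambda/\nu\le w/4,\qquad n=\lfloor w/(4\Delta)\rfloor\ge w/(16\lambda).$$
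Start with $U_0=U(1,w/2)$. For $i=1,\dots,M$ in turn, list the sets $U(i,s)$ with $s=s_0+(n-1)\Delta,\dots,s_0+\Delta,s_0$. The predecessor of $U(i,s)$ in this list lies in $U(i,s+\Delta)$. To $U(i,s)$ assign
$$p=6\epsilon\,(e^sP_i)^\nu.\tag{15}$$
On $U(i,s+\Delta)$, we have $0\le p\le6\epsilon e^{-2\lambda}=o(N^{-1/2})$. On $S\setminus U(i,s)$, we have $g-p\le-2\epsilon$.

If $\nu\ge2$, then $\Delta>w/8$, so $n=1$ and $s=s_0$. In all cases, therefore, $\nu s\le w/4+o(w)$, and $p$ is cheap. Lemma 4 gives $t_{\rm opt}=\Omega(nM)=\Omega(L^{q+1-\theta}/\lambda)$. Since $\theta>0$ was arbitrary, the claim follows. □

### C. Several Safety Functions

Additional constraints can confine the parameters to a thin neighborhood of a plane. On that plane, additive functions reproduce bivariate polynomials through the classical ridge decomposition [20].

*Proof of Theorem 2c):* Let $c_j=(j-1)/(d-1)$. A bivariate polynomial $P$ of degree $n<d$ can be written as
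$$P(y,z)=\sum_{j=1}^dP^{[j]}\big(y+c_j(z-y)\big),\qquad\deg P^{[j]}\le n.$$
To see this, expand $P$ in the monomials $y^{r-i}(z-y)^i$. Up to a binomial factor, each is the coefficient of $c^i$ in $(y+c(z-y))^r$. That coefficient is recovered by Lagrange interpolation at $c_1,\dots,c_{r+1}$, with weights at most $(2d)^r$ in absolute value.

If $n=o(L/\log L)$, it follows from (11) that the absolute coefficients of all the $P^{[j]}$ sum to at most $e^{o(L)}\|P\|_\infty$. Define $\tilde P(x)=\sum_jP^{[j]}(x_j)$. Its cost for $q=1$ is at most $e^{o(L)}\|P\|_\infty$.

Let $\pi_j(x)=x_j-x_1-c_j(x_d-x_1)$ and $V=\{x:|\pi_j(x)|\le4L^2\epsilon\ \forall j\}$. The mean value theorem gives
$$|\tilde P(x)-P(x_1,x_d)|\le\epsilon e^{o(L)}\|P\|_\infty\qquad(x\in V).\tag{16}$$

Take the bivariate construction (14). Keep only $U_0$, the $M$ sets $U(i,s_0)$, and their perturbations $p_i$ from (15). These satisfy $\|p_i\|_\infty\le\epsilon e^{o(L)}$. Use the cheap safety functions
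$$g_1=\tilde g,\qquad 3\epsilon\pm L^{-2}\pi_j\quad(1<j<d),$$
and the cheap perturbations $\tilde p_i$. Replace each planar set $U$, including $S$, by $\{x\in V:(x_1,x_d)\in U\}$. Lift the seed and the path to the plane on which all $\pi_j$ vanish.

On the lifted path, every safety function is at least $3\epsilon$. A point where all of them are at least $-\epsilon$ lies in $V$. On $V$, (16) gives
$$|\tilde g-g|\le\epsilon^{3/2-o(1)}=o(\epsilon),\qquad|\tilde p_i-p_i|\le\epsilon^{2-o(1)}=o(N^{-1/2}),$$
where the last step uses $\alpha<4$. Such a point therefore lies in the lifted set $S$, and conditions 2) and 3) of Lemma 4 carry over from the planar construction. Hence $t_{\rm opt}=\Omega(L^{2-\theta})$ for every $\theta>0$, which is the claim. □

## V. Conclusion

For the first-order additive Gaussian kernel and one safety function, batching reduces safe exploration to a doubly logarithmic number of iterations at every budget $\epsilon^{-\alpha}$ with $\alpha>2$. Under (3), with fixed dimension, Gaussian noise, and vanishing failure probability, $d\,\Phi$ is the exact asymptotic tradeoff between iterations and evaluations. The doubly logarithmic rate extends to several safety functions when $\alpha>4$, and it is impossible once the kernel contains interactions.

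Two questions remain open: the optimal count for several first-order safety functions in fixed dimension when $\alpha\le4$, and the optimal dependence on $d$ when $q\ge2$.
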